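\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\reh}{\textsc{Rehearse}}

\title{\reh: The Optimal Runtime of High-Precision\\ Distributed Gradient Descent with Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $n$ workers with shifted exponential delays, a synchronous step of gradient descent (GD) takes time $\Theta(\log n)$, and the standard exact gradient code does not improve this order. Approximate gradient codes are faster, but they replace GD by a noisy iteration whose output depends on which workers were late. We show that this sacrifice is unnecessary, and we determine the optimal trade-off between time and precision. Suppose that the objective is $\beta$-smooth, its components are $L$-smooth in mean square with $L\le\sqrt n\beta$, and each worker stores $c$ components. The optimal time per step for running GD with $b\ge 2\log n$ correct bits in every update is of order
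\[
\min\left\{\frac{\log n}{c},\ \sqrt{\frac bc},\ \frac{b}{\log (n\beta^2/L^2)}\right\},
\]
up to an additive $O(\log 2c)$. Thus, with no redundancy and at any inverse polynomial precision, stragglers cost only a constant factor when $L=O(\beta)$, and a factor $\Theta(\sqrt{\log n})$ when $L=\sqrt n\beta$. At the same cost, the output can be made independent of the delays with high probability, provided the dimension and the number of steps are polynomial in $n$. The lower bound holds for all randomized asynchronous algorithms and all data placements, even on Polyak--\L{}ojasiewicz objectives.
\end{abstract}

\section{Introduction}

Data-parallel training splits each gradient computation among many workers. If the master waits for all of them, every step is as slow as the slowest worker. Gradient coding \cite{tandon} replicates the data so that the gradient can be recovered without the slowest workers, at the price of more work for each of them.

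Wang, Charles and Papailiopoulos \cite{erasurehead} compared the resulting training times in the shifted exponential model of \cite{lee}. Measure time in units of one component gradient and fix the straggling parameter. Then an uncoded step takes time $\Theta(\log n)$. A step of the exact fractional repetition code with redundancy $c$ takes time $\Theta(c+\log(n/c))$, which is never of smaller order. Their method, \textsc{ErasureHead}, needs only constant time per step, because it discards the gradients that have not arrived.

Discarding gradients has two costs. One is a noise floor. The other is that the cluster no longer runs gradient descent: it runs a perturbed iteration, and the perturbations are chosen by the delays. Exact coding guarantees the iterates that a single machine would compute, and so gives the same model in every run. Reproducibility is in fact the reason given in \cite{erasurehead} for preferring synchronous methods to asynchronous ones.

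This leaves a basic question. \emph{How fast can a straggling cluster run gradient descent itself?} Without redundancy, one accurate gradient requires an answer from every worker, and the next iterate is unknown until that gradient is complete. It may therefore seem that $N$ steps must take time $N\log n$. This conclusion is false at polynomial precision.

\subsection{Our Contributions}

We ask for $N$ steps of GD in which every update has relative error at most $2^{-b}$. Let $\lambda\le1$ be the straggling parameter, and let $\beta\le L\le\sqrt n\beta$ be the smoothness of the objective and the mean-square smoothness of its components. Put
\begin{equation}\label{eq:phi}
\Lambda=\frac{n\beta^2}{L^2}\in[1,n],\qquad
\Phi(b)=\min\left\{\frac{\log n}{c},\ \sqrt{\frac bc},\ \frac{b}{\log\Lambda}\right\}.
\end{equation}
Here $\log$ has base $2$, and the last term is infinite if $\Lambda=1$.

\paragraph{Upper bounds.} Our method, \reh, runs a block of steps several times without waiting for stragglers. Each pass estimates only its difference from earlier passes, so the error falls rapidly from pass to pass. Its expected time per step is $O((\Phi(b)+\log 2c)/\lambda)$. With probability $1-dN2^{-b}$ in dimension $d$, a variant returns a point that depends only on the objective and a random seed. See Theorem \ref{thm:upper}.

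\paragraph{Lower bounds.} Once $\Phi(b)$ exceeds an absolute constant, every algorithm needs time $\Omega(\Phi(b)/\lambda)$ per step, even if it has to output only the last iterate (Theorem \ref{thm:lower}). Hence \reh{} is optimal in $n,c,\lambda,b$ and $L$ simultaneously whenever $\Phi(b)\ge C\log 2c$. For constant $\lambda$ and $b=\Theta(\log n)$ we obtain the following comparison.

\begin{center}
\begin{tabular}{llll}
\toprule
Method & Redundancy & Update & Time per step\\
\midrule
Uncoded GD & $1$ & exact & $\Theta(\log n)$\\
Exact gradient code \cite{tandon,erasurehead} & $c$ & exact & $\Theta(c+\log(n/c))$\\
\textsc{ErasureHead} \cite{erasurehead} & $O(1)$ & noisy & $\Theta(1)$\\
\reh, $L\le n^{0.49}\beta$ & $1$ & $b$ bits & $\Theta(1)$\\
\reh, $L=\sqrt n\beta$ & $1$ & $b$ bits & $\Theta(\sqrt{\log n})$, optimal\\
\bottomrule
\end{tabular}
\end{center}

We also treat the stricter task of approximating the $N$-th iterate of infinite-precision GD. There the same bounds hold with $\Phi(b+N)$ in place of $\Phi(b)$. In particular, for that task and $c=1$, waiting for everyone at every step is optimal once $N\ge\log^2n$.

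\subsection{Related Work}

Approximate gradient codes and their one-step limits are studied in \cite{charles,limits,bitar,glasgow}. Stale gradients are reused in DSAG \cite{dsag} and in pipelined gradient coding \cite{pgc}. These methods change the iteration and then analyze its convergence. Sequential gradient coding \cite{sequential} recovers exact gradients with a delay, which it hides by training several models at once. Our setting has one model, and each gradient depends on the previous one. Time lower bounds for finding stationary points appear in \cite{tyurin,begunov}, and \cite{begunov} shows that synchronous methods are often within a logarithmic factor of optimal for that task. We know of no earlier method that follows GD at high precision in $o(\log n)$ time per step without redundancy, and of no earlier lower bound for this task.

Our algorithms combine known ideas. Correcting a whole trajectory with a cheap solver is the principle of the parareal method \cite{parareal}, and overlapping the correction passes is used in \cite{ridc}. Our two gradient estimators are those of SVRG \cite{svrg} and SAG \cite{sag}, applied across passes rather than across steps. Combining approximate coding with variance reduction was suggested in \cite{erasurehead}. Replicating unfinished tasks is standard \cite{replication}, as is rounding to a randomly shifted grid to obtain a canonical output \cite{sakszhou,ilps}. Reproducibility under oracle errors is studied in \cite{ahn}.

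The lower bound hides coordinates by a random rotation, as in \cite{woodworth,carmon}. It programs GD with a clock, an idea used for a different purpose in \cite{abbe}. Its new elements are a circuit whose signals have geometrically decreasing amplitudes and a scheduling argument that trades waiting against recomputation. Related slowdowns occur for discrete protocols in interactive coding: $\tilde\Theta(\log n)$ on a noisy star \cite{begh} and $\tilde\Theta(\sqrt{\log n})$ on a noisy broadcast channel \cite{ekps}. We do not use those results.

\section{Problem Setup}

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\real^d$, with $n\ge 4$.

\begin{definition}
The sum $f$ is $(\beta,L)$-smooth if for all $x,x'$,
\[
\|\nabla f(x)-\nabla f(x')\|\le\beta\|x-x'\|,\qquad
\frac1n\sum_{i}\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2 .
\]
\end{definition}

We assume $\beta\le L\le\sqrt n\beta$. One may take $L=\beta$ if every $f_i$ is $\beta$-smooth. One may always take $L=\sqrt n\beta$ if the $f_i$ are convex: then each $f_i/n$ is $\beta$-smooth, and we sum their cocoercivity inequalities. This assumption replaces the bound on the gradients used in \cite{erasurehead}.

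We use the step size $1/(2\beta)$ and write $g_i=\nabla f_i/(2\beta n)$ and $g=\sum_ig_i$. Thus GD is $x\mapsto x-g(x)$, and
\begin{equation}\label{eq:lip}
\|g(x)-g(x')\|\le\tfrac12\|x-x'\|,\qquad \sum_i\|g_i(x)-g_i(x')\|^2\le\frac{\|x-x'\|^2}{4\Lambda}.
\end{equation}

\begin{definition}
Given $x_0$, a sequence $x_0,\dots,x_N$ is a \emph{$b$-bit trajectory} if
\begin{equation}\label{eq:traj}
\|x_{t+1}-x_t+g(x_t)\|\le2^{-b}\|g(x_t)\|\qquad\text{for all }t<N.
\end{equation}
A point is a \emph{$b$-bit forecast} if it lies within $2^{-b}\|g(x_0)\|$ of the $N$-th exact GD iterate.
\end{definition}

Throughout, $b\ge2\log n$ and $N\ge\log n$ are integers. Condition \eqref{eq:traj} and smoothness give $f(x_{t+1})\le f(x_t)-\|\nabla f(x_t)\|^2/(4\beta)$. Suppose that $f$ satisfies the Polyak--\L{}ojasiewicz (PL) inequality $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$. Then a $b$-bit trajectory converges at rate $(1-\mu/2\beta)^t$, with no noise floor.

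\paragraph{The cluster.} There are $n$ workers. A fixed \emph{placement} stores at most $c$ components on each. An \emph{evaluation} is a pair $(i,x)$, and its answer is $(f_i(x),\nabla f_i(x))$. A \emph{job} is a list of $\nu\ge1$ evaluations of components stored on one worker. It returns all its answers after time $\nu(1+E)$, where $E$ is exponential with rate $\lambda\in(0,1]$, independently across jobs. This is the delay model of \cite{lee,erasurehead}, with time multiplied by $n$.

A worker runs one job at a time. The master may start or cancel jobs at any moment, using its own random bits and everything it has observed. Its arithmetic is exact and takes no time. Since the master sees individual answers, it can simulate any code that workers might apply to their gradients.

Our algorithms use the fractional repetition placement. We assume $c\mid n$ and form $n/c$ groups of $c$ workers. All workers of group $u$ store the same $c$ components, and $G_u$ denotes the sum of the corresponding $g_i$. To \emph{process} a list of points, a group works in slots of length $2$. In each slot every worker gets one outstanding evaluation, with the workers spread as evenly as possible over those evaluations. Unfinished jobs are cancelled at the end of the slot.

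\paragraph{The algorithms.} \reh{} divides the $N$ steps into blocks of length $P$ and makes $K$ passes over each block. We write $x^k_t$ for iterate $t$ of pass $k$. In Algorithm \ref{alg:serial}, passes run one after another, and the master waits for everyone only once per pass. In Algorithm \ref{alg:overlap}, each pass runs one step behind the previous one. Up to $K$ passes then share a waiting period that is $K$ times as long, which makes each of them much more accurate.

\begin{algorithm}[ht]
\caption{\reh{} with serial passes}\label{alg:serial}
\begin{algorithmic}
\STATE {\bfseries Input:} starting point $z$, block length $P$, number of passes $K$
\STATE $x^0_t\gets z$ for all $t$; \ $x^k_0\gets z$ for all $k$; \ $\pi\gets1-1/e$
\FOR{$k=1$ {\bfseries to} $K$}
\STATE All groups process $x^{k-1}_0,\dots,x^{k-1}_{P-1}$ to completion
\FOR{$t=0$ {\bfseries to} $P-1$}
\STATE Give the $n$ evaluations $(i,x^k_t)$ to distinct workers
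\STATE After time $1+1/\lambda$, let $S$ be the set of answered $i$ and cancel the rest
\STATE $x^k_{t+1}\gets x^k_t-g(x^{k-1}_t)-\pi^{-1}\sum_{i\in S}\big(g_i(x^k_t)-g_i(x^{k-1}_t)\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\reh{} with overlapping passes}\label{alg:overlap}
\begin{algorithmic}
\STATE {\bfseries Input:} starting point $z$, block length $P$, number of passes $K$
\STATE All groups process $z$ to completion
\STATE $h_{u,t}\gets G_u(z)$ for all $u,t$; \ $x^k_0\gets z$ for all $k$
\FOR{stage $s=1$ {\bfseries to} $P+K-1$}
\STATE $I\gets\{(k,t):1\le k\le K,\ 0\le t<P,\ k+t=s\}$
\STATE All groups process the points $x^k_t$, $(k,t)\in I$, for $\lceil32K/\lambda\rceil$ slots
\FOR{$(k,t)\in I$}
\STATE $h_{u,t}\gets G_u(x^k_t)$ for every group $u$ that finished its whole list
\STATE $x^k_{t+1}\gets x^k_t-\sum_uh_{u,t}$
\ENDFOR
\ENDFOR
\end{algorithmic}
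\end{algorithm}

\section{Convergence Analysis}

We show that the passes converge to the exact GD trajectory of their block. First we bound the probability that a group is late.

\begin{lemma}\label{lem:batch}
Let $K\ge\max\{P,\ln c\}$. A group that processes $P$ points is unfinished after $\lceil32K/\lambda\rceil$ slots with probability at most $e^{-2cK}$. Consequently, all groups finish in expected time $O\big((P+\log c+\frac{\log n}{c})/\lambda\big)$.
\end{lemma}

\begin{proof}
In each slot, each worker succeeds independently with probability $1-e^{-\lambda}\ge\lambda/2$. We keep drawing these trials after the group has finished.

Suppose that a slot begins with $R$ outstanding evaluations and has $s$ successes. If $R\ge c$, then $R$ drops by $s$. If $1\le R<c$, every evaluation has at most $2c/R$ workers, so $R$ drops to at most $R(1-s/2c)\le Re^{-s/2c}$. An unfinished group has therefore had at most $cP+2c\ln c\le3cK$ successes.

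The expected number of successes is at least $16cK$, so the Chernoff bound gives the first claim. For the second, take a union bound over the groups and sum the tail over $K$.
\end{proof}

Let $x^*_0=z,x^*_1,\dots$ be the exact GD iterates, and let $D=\|g(z)\|$. By \eqref{eq:lip}, one step changes $\|g\|$ by a factor between $1/2$ and $3/2$. Hence
\begin{equation}\label{eq:exact}
\|g(x^*_t)\|\ge2^{-t}D,\qquad\|x^*_t-z\|\le3^tD .
\end{equation}
Define $e_{k,t}=(\EE\|x^k_t-x^*_t\|^2)^{1/2}$, and note that $e_{k,0}=0$.

\begin{lemma}\label{lem:serial}
Algorithm \ref{alg:serial} satisfies $e_{K,t}\le3^t\Lambda^{-K/2}D$.
\end{lemma}

\begin{proof}
Let $\xi_i$ indicate that $i\in S$. Given the past, the $\xi_i$ are independent with mean $\pi>1/2$. The update can be written as
\[
x^k_{t+1}=x^k_t-g(x^k_t)-\sum_i(\xi_i/\pi-1)\big(g_i(x^k_t)-g_i(x^{k-1}_t)\big).
\]
By \eqref{eq:lip}, the last sum has conditional second moment at most $\|x^k_t-x^{k-1}_t\|^2/(4\Lambda)$. Minkowski's inequality gives
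\[
e_{k,t+1}\le\tfrac32e_{k,t}+\frac{e_{k,t}+e_{k-1,t}}{2\sqrt\Lambda}\le2e_{k,t}+\Lambda^{-1/2}e_{k-1,t}.
\]
Since $e_{0,t}\le3^tD$, induction yields $e_{k,t}\le3^t\Lambda^{-k/2}D$.
\end{proof}

The next bound does not depend on $\Lambda$, and its exponent is quadratic in $K$.

\begin{lemma}\label{lem:overlap}
If $K\ge\max\{5,\ln c\}$, then Algorithm \ref{alg:overlap} satisfies $e_{K,t}\le3^t2^{-cK^2}D$.
\end{lemma}

\begin{proof}
For a random family $v=(v_u)$ of vectors indexed by the groups, define the norm
\[
[v]=\Big(\EE\Big\|\sum_uv_u\Big\|^2+\EE\sum_u\|v_u\|^2\Big)^{1/2}.
\]
Let $\xi_u$ be independent Bernoulli$(p)$ variables, independent of $v$. Given $v$, the second moment of $\sum_u\xi_uv_u$ is $p^2\|\sum_uv_u\|^2+p(1-p)\sum_u\|v_u\|^2$. Therefore
\begin{equation}\label{eq:thin}
[(\xi_uv_u)_u]\le\sqrt{2p}\,[v].
\end{equation}

Let $r^{k,t}_u$ be the value of $h_{u,t}-G_u(x^*_t)$ after pass $k$ has taken step $t$. Let $r^{0,t}_u$ be its initial value, and put $A_{k,t}=[r^{k,t}]/\sqrt c$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality within each group, the family $v_u=G_u(x^k_t)-G_u(x^*_t)$ satisfies $[v]\le\sqrt c\,e_{k,t}$. In the same way, $A_{0,t}\le3^tD$.

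Let $\xi_u$ indicate that group $u$ is late in stage $k+t$. Then
\[
r^{k,t}=v+w,\qquad\text{where }w_u=\xi_u\,(r^{k-1,t}_u-v_u).
\]
Both $v$ and $r^{k-1,t}$ are determined before this stage. The $\xi_u$ are independent of the past and of each other, and by Lemma \ref{lem:batch} they have a common mean $p\le e^{-2cK}$. Put $\theta=\sqrt{2c}\,e^{-cK}\le1/2$. By \eqref{eq:thin}, $[w]\le\theta(A_{k-1,t}+e_{k,t})$.

We have $x^k_{t+1}-x^*_{t+1}=x^k_t-x^*_t-\sum_u(v_u+w_u)$ and $\|\sum_uv_u\|\le\frac12\|x^k_t-x^*_t\|$. It follows that
\[
\max\{e_{k,t+1},A_{k,t}\}\le\tfrac32e_{k,t}+[w]\le2e_{k,t}+\theta A_{k-1,t}.
\]
By induction, $e_{k,t}\le3^t(3\theta)^kD$ and $A_{k,t}\le3^{t+1}(3\theta)^kD$. Finally, $3\theta\le2^{-cK}$ because $(e/2)^{5c}\ge\sqrt{18c}$.
\end{proof}

\section{Probabilistic Runtime Analysis}

The three terms of $\Phi$ correspond to three ways of running a block.

\begin{lemma}\label{lem:block}
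Let $B\ge P\ge\log n$. In expected time $O(P(\Phi(B)+\log2c)/\lambda)$, one can compute $D$ and points $x_0=z,x_1,\dots,x_P$ with $\EE\|x_t-x^*_t\|\le3^t2^{-B}D$ for all $t$.
\end{lemma}

\begin{proof}
If $\Phi(B)=(\log n)/c$, process each iterate to completion before taking the next step. This is exact, and Lemma \ref{lem:batch} gives the time bound.

If $\Phi(B)=B/\log\Lambda$, run Algorithm \ref{alg:serial} with $K=\lceil2B/\log\Lambda\rceil$ and apply Lemma \ref{lem:serial}. Since $P\ge\log n$, each pass takes expected time $O(P/\lambda)$ by Lemma \ref{lem:batch}.

Otherwise $\Phi(B)=\sqrt{B/c}\le\log n\le P$. Run Algorithm \ref{alg:overlap} with $K=\lceil\max\{5,\ln c,\sqrt{B/c}\}\rceil=O(P)$ and apply Lemma \ref{lem:overlap}. Initialization takes expected time $O(P/\lambda)$. It is followed by $O(P)$ stages of length $O(K/\lambda)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be $(\beta,L)$-smooth, and use the fractional repetition placement.
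\begin{enumerate}
\item There is an algorithm that always outputs a $b$-bit trajectory, in expected time
\[
O\big(N(\Phi(b)+\log2c)/\lambda\big).
\]
\item Within the same expected time, there is an algorithm that outputs a point $\bar x_N$ with probability at least $1-dN2^{-b}$. Here $\bar x_0,\dots,\bar x_N$ is a $b$-bit trajectory determined by $f$, $x_0$ and a random seed, and not by the delays.
\item There is an algorithm that outputs a $b$-bit forecast with probability at least $0.99$, in expected time $O\big(N(\Phi(b+N)+\log2c)/\lambda\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use that $\Phi(CB)\le C\Phi(B)$ for $C\ge1$. In the first two parts, let $P=\min\{b,N\}$, run $\lceil N/P\rceil$ blocks, and discard any steps after the $N$-th.

For part 1, apply Lemma \ref{lem:block} with $B=b+3P+5$. Then process $x_0,\dots,x_{P-1}$ to completion, which takes expected time $O(P/\lambda)$, and test \eqref{eq:traj}. Repeat the block if the test fails. The output is thus always correct.

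Put $\epsilon=2^{-b-P-3}D$. By Markov's inequality and a union bound, all errors $\|x_t-x^*_t\|$ are at most $\epsilon$, except with probability $2\cdot3^P2^{b+P+3-B}\le1/2$. In that case the left side of \eqref{eq:traj} is at most $5\epsilon/2$. By \eqref{eq:exact}, the right side is at least $2^{-b}(2^{-P}D-\epsilon/2)\ge4\epsilon$. So each block needs at most two attempts on average.

For part 2, define $\bar x$ by running exact GD and rounding the last iterate of each block to a cubic grid of mesh $\zeta=2^{-b-P}D/\sqrt d$. The seed supplies an independent uniform shift of the grid for each block. If $D=0$, no rounding is done. The rounding error is at most $2^{-b-P}D$, so $\bar x$ is a $b$-bit trajectory by \eqref{eq:exact}.

The algorithm applies Lemma \ref{lem:block} with $B=2b+3P$ and rounds to the same grid. Two points $x,x'$ that are independent of the shift are rounded differently with probability at most $\EE\|x-x'\|_1/\zeta$. If the algorithm agrees with $\bar x$ at the start of a block, it therefore disagrees at the end with probability at most $d\,2^{b+P}3^P2^{-B}\le d2^{-b}$. Sum this over the blocks.

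For part 3, apply Lemma \ref{lem:block} once, with $P=N$ and $B=b+2N+7$, and use Markov's inequality.
\end{proof}

For example, take $c=1$, constant $\lambda$ and $L\le n^{0.49}\beta$, and let $dN$ be polynomial in $n$. With $b=O(\log n)$, part 2 runs GD reproducibly in time $O(N)$. This is the order of time that one worker needs for its own $N$ gradients.

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Fix any placement and any randomized algorithm, defined in all dimensions.
\begin{enumerate}
\item If $\Phi(b)\ge C_0$, there is a $(\beta,L)$-smooth sum on which the algorithm outputs the endpoint of a $b$-bit trajectory by time $c_0N\Phi(b)/\lambda$ with probability at most $1/20$.
\item If $\Phi(b+N)\ge C_0$, there is a $(\beta,L)$-smooth sum on which the algorithm outputs a $b$-bit forecast by time $c_0N\Phi(b+N)/\lambda$ with probability at most $1/20$.
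\end{enumerate}
In both cases $f$ is $\mu$-PL with $\beta/\mu=O(N)$. In the first case, the dimension is polynomial in $n$, $N$, $1/\lambda$ and $2^b$.
\end{theorem}

We build an objective on which GD evaluates a layered circuit of AND gates. The circuit has several \emph{tracks}, which behave like successive digits of the iterate. To advance one track, many workers must read the track above it, and an evaluation reveals at most two layers. The master can serve several tracks with one evaluation, but then it has to wait for stragglers. It can instead serve the tracks separately, but then it has to repeat each layer many times.

\subsection{The Objective}

By scaling and translation, let $\beta=1$ and $x_0=0$. Let $\alpha\in(0,1)$ be a small absolute constant, to be fixed in Lemma \ref{lem:class}. Put
\[
H=\lceil100/\alpha\rceil,\qquad\omega=\frac1{100H},\qquad J=\Big\lfloor\frac N{10H}\Big\rfloor .
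\]
Let $B=b$ in part 1 and $B=b+J$ in part 2, and write $\phi=\Phi(B)$. Then $\phi$ is within a constant factor of the value of $\Phi$ in the theorem. Since $b,N\ge\log n\ge\Phi$, a large $C_0$ ensures that $J\ge1$, $\phi\ge20$ and $2^{b/4}\ge30/\omega$. Define
\[
m=2^{\lfloor c\phi/2\rfloor},\qquad r=\lfloor\phi/6\rfloor,\qquad R_\ell=n^{-1/2}(m^2\sqrt\Lambda)^{-\ell},\qquad\rho=R_r/\sqrt n .
\]
The three inequalities $c\phi\le\log n$, $c\phi^2\le B$ and $\phi\log\Lambda\le B$ give
\begin{equation}\label{eq:params}
400c^4\le m\le\sqrt n,\qquad\log(1/\rho)\le\log n+\frac{c\phi^2}6+\frac{\phi\log\Lambda}{12}\le\frac b2+\frac B4 .
\end{equation}

At least $n/2$ components are stored on at most $2c$ workers each. From these, form $Q=\lfloor n/2m\rfloor\ge n/4m$ disjoint \emph{teams} of size $m$.

The circuit has $\lceil3N/H\rceil$ layers. Each gate $w$ has a layer $j(w)$, parents in the previous layer, an \emph{amplitude} $\rho_w\ge\rho$, and a \emph{range} $\tau_w\ge\rho_w$. There are three kinds of gates.
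\begin{itemize}
\item \emph{Relays} $(q,\ell,j)$, for each team $q$, track $0\le\ell\le r$ and layer $1\le j\le2J+1$. Here $\rho_w=\tau_w=R_\ell$. The parents are the relay $(q,\ell,j-1)$ and all leaves $(q,\ell,j-1,i)$, whenever these exist.
\item \emph{Leaves} $(q,\ell,j,i)$, for each track $1\le\ell\le r$, even layer $j\le2J$ and component $i$ in team $q$. Here $\rho_w=mR_\ell$ and $\tau_w=R_{\ell-1}$. The only parent is the relay $(q,\ell-1,j-1)$. Component $i$ \emph{owns} this leaf.
\item \emph{Output gates}, one in each layer $2J+2+k$ with $k\ge0$. Here $\rho_w=\tau_w=\min\{1,2^k\rho\}$. The parents of the first one are the $Q$ relays $(q,r,2J+1)$. Each later one has the previous output gate as its parent.
\end{itemize}

Fix smooth nonnegative functions $\sigma,\psi,\chi$ on $\real$, bounded together with their first two derivatives, as follows. The function $\sigma$ is nondecreasing, with $\sigma'=1$ on $[-1,3]$. The function $\psi$ is nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The function $\chi$ equals $1$ on $[-1,0]$ and is supported in $[-5/4,1/4]$.

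Write $x=(s,y)$, where $s\in\real$ is the \emph{clock}. Assign orthonormal vectors $u_w$ to the gates and put $z_w=\langle u_w,y\rangle$. The cutoff $\eta(y)=1-\psi(\omega^2\|y\|^2/4)$ equals $1$ for $\|y\|\le\sqrt2/\omega$ and vanishes for $\|y\|\ge2/\omega$. Define
\begin{align*}
V_w(x)&=\alpha\,\eta(y)\,\chi\Big(\frac sH-j(w)\Big)\,\rho_w\tau_w\,\sigma\Big(\frac{z_w}{\tau_w}\Big)\prod_{p\text{ parent of }w}\psi\Big(\frac{z_p}{\rho_p}\Big),\\
F(x)&=\frac{(s-8N)^2}{4N}+\frac\omega2\|y\|^2,\\
f_i&=F-\sum_{w\text{ not a leaf}}V_w-nW_i,\qquad\text{where }W_i=\sum_{w\text{ owned by }i}V_w .
\end{align*}
Thus $f=F-V$ with $V=\sum_wV_w$. Layer $j$ is \emph{active} at $x$ if $s/H-j\in[-5/4,1/4]$. At most two layers are active at any point, and they are consecutive.

\begin{lemma}\label{lem:class}
For a small enough absolute constant $\alpha$, we have $\|\nabla V\|\le1/4$, and $f$ is $(1,L)$-smooth and $\Omega(1/N)$-PL.
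\end{lemma}

\begin{proof}
Let $a_w$ be coefficients with $|a_w|\le\sqrt\Lambda$ on leaves and $|a_w|\le1$ on other gates. We claim that the value, gradient and Hessian of $\sum_wa_wV_w$ have norm at most $C\alpha$, where $C$ is absolute and does not depend on $H$ or $\omega$. The factor $\eta$ has bounded derivatives, so we may omit it.

For a unit direction $(\dot s,\dot z)$, put
\[
M_w=|\dot s|+\frac{|\dot z_w|}{\tau_w}+\sum_{p\text{ parent of }w}\frac{|\dot z_p|}{\rho_p}.
\]
By the product rule and $0\le\psi\le1$, the $k$-th directional derivative of $V_w$ is $O(\alpha\rho_w\tau_wM_w^k)$ for $k=0,1,2$. It is zero unless the layer of $w$ is active.

For a leaf in track $\ell$ with parent $p$, we have $|a_w|\rho_w\tau_w\le R_{\ell-1}^2/m$, and hence
\[
|a_w|\rho_w\tau_wM_w^2\le\frac3m\big(R_{\ell-1}^2\dot s^2+\dot z_w^2+\dot z_p^2\big).
\]
Every other gate has $\sum_p(\rho_w/\rho_p)^2\le4$, so the Cauchy--Schwarz inequality gives
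\[
|a_w|\rho_w\tau_wM_w^2\le6\Big(\rho_w^2\dot s^2+\dot z_w^2+\sum_p\dot z_p^2\Big).
\]
Each gate is a parent of at most $m$ leaves and at most one other gate. Also $Q\sum_\ell R_\ell^2\le2$. So the sum of $|a_w|\rho_w\tau_wM_w^k$ over a layer is $O(1)$ for $k=0$ and $k=2$, and therefore also for $k=1$. This proves the claim. Fix $\alpha$ with $C\alpha\le1/4$.

Now $0\le V\le1/4$ and $\|\nabla V\|\le1/4$. As $F$ is $\frac12$-smooth, both $f$ and the part common to all $f_i$ are $\frac34$-smooth. For any signs $\varepsilon_i$, the claim shows that $\sqrt\Lambda\sum_i\varepsilon_iW_i$ is $\frac14$-smooth. Averaging over random signs gives
\[
\sum_i\|\nabla W_i(x)-\nabla W_i(x')\|^2\le\frac{\|x-x'\|^2}{16\Lambda}.
\]
The mean-square smoothness constant is therefore at most $\frac34+\frac14\sqrt{n/\Lambda}=\frac34+\frac L4\le L$.

Finally, $V$ is supported in $\{s\le4N\}$, where $F\ge4N$ and $\|\nabla F\|\ge2$. Hence $f^*=0$, $f\le F$ and $\|\nabla f\|\ge\frac78\|\nabla F\|$ everywhere. Since $F$ is $\min\{1/2N,\omega\}$-PL, the lemma follows.
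\end{proof}

Next we show that an accurate trajectory evaluates the circuit.

\begin{lemma}\label{lem:output}
In either part of Theorem \ref{thm:lower}, every correct output $(s,y)$ satisfies $\|y\|\le3/\omega$ and $z_w\ge\rho/2$ for some output gate $w$.
\end{lemma}

\begin{proof}
Consider a $b$-bit trajectory in part 1, and the exact trajectory in part 2. We first show by induction that $0\le s_t\le5t/2$ and $\|y_t\|\le1/\omega$.

These bounds imply $\|\nabla f(x_t)\|\le6$. In part 1, the error in step $t$ is then at most $3\cdot2^{-b}\le\omega\rho/10$, by \eqref{eq:params}. In part 2 it is zero. So the clock advances by $(8N-s_t)/4N\in[1,2]$, up to an error of $1/4$. Also $\|y_{t+1}\|\le(1-\omega/2)\|y_t\|+1/4$. This completes the induction, and it shows that each clock increment lies in $[1/2,5/2]$.

Let \emph{window} $j$ consist of the iterates with $(j-1)H\le s_t<jH$. A window has at most $3H$ iterates, and a completed window has at least $H/3$.

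Put $\hat z_w=z_w/\rho_w$. Near the trajectory we have $\eta=1$, so every term of $V$ is nondecreasing in every $z_w$. Each step therefore satisfies
\begin{equation}\label{eq:charge}
\hat z_w^{\,\mathrm{new}}\ge(1-\omega/2)\,\hat z_w-\omega/10 .
\end{equation}
In particular, $\hat z_w\ge-1/5$ at all times. The right side of \eqref{eq:charge} gains an extra $\alpha/2$ if the iterate is in window $j(w)$, all parents have $\hat z_p\ge1$, and $\hat z_w\le3$. In that case $\hat z_w$ grows by at least $\alpha/4$.

We claim that every gate of layer $j$ has $\hat z_w\ge1$ throughout window $j+1$. By induction, its parents have $\hat z_p\ge1$ throughout window $j$. Since $(H/3)(\alpha/4)\ge8$, the value $\hat z_w$ exceeds $3$ during that window. Over the next $6H$ steps, \eqref{eq:charge} keeps it above $3(1-3H\omega)-6H\omega/10\ge1$. This proves the claim.

Since $N/2\le s_N\le5N/2$, the last iterate lies in a window $j+1$ with $3J+2\le5J\le j\le3N/H$. The output gate $w$ of layer $j$ then has $z_w\ge\rho_w\ge\min\{1,2^J\rho\}\ge\rho$. This settles part 1. In part 2, \eqref{eq:params} gives $\rho_w\ge2^{-3b/4}$. A forecast lies within $3\cdot2^{-b}\le\rho_w/2$ of $x_N$, so it also has the stated properties.
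\end{proof}

\subsection{The Scheduling Bound}

All gates are initially \emph{locked}. When an evaluation $(i,x)$ is answered, it \emph{unlocks} a gate $w$ if three conditions hold: $V_w$ occurs in $f_i$, the layer of $w$ is active at $x$, and all parents of $w$ were unlocked when the job started. Define
\[
a=\frac{\ln m}{4c\lambda},\qquad T=J\min\Big\{\frac a2,\ \frac r{800\lambda}\Big\}=\Omega(N\phi/\lambda).
\]

\begin{lemma}\label{lem:schedule}
Under any strategy of the master, the probability that some output gate is unlocked by time $T$ is at most $1/25$.
\end{lemma}

\begin{proof}
We realize the delays by giving each worker an independent Poisson clock of rate $\lambda$. A job of size $\nu$ that has run for at least time $\nu$ finishes at each ring with probability $1/\nu$. On average, a ring yields at most one answered evaluation. So the number $X$ of evaluations answered by time $T$ satisfies $\EE X\le\lambda nT$.

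Let $t(q,\ell,j)$ be the time at which relay $(q,\ell,j)$ is unlocked. This time is nondecreasing in $j$. It is also nondecreasing in $\ell$. Indeed, by induction on the layer, an evaluation that meets the three conditions for a gate in track $\ell$ meets them for the corresponding gate in track $\ell-1$, if there is one.

Consider the $QrJ$ triples $(q,\ell,j)$ with $\ell\ge1$ and $j<2J$ odd. For such a triple, write $t=t(q,\ell,j)$ and suppose that $t\le T$. Call the triple
\begin{itemize}
\item \emph{prepared} if more than half of the leaves $(q,\ell,j+1,i)$ are unlocked at time $t$;
\item \emph{lucky} if it is not prepared and $t(q,\ell,j+2)<t+a$.
\end{itemize}

We first count prepared triples. Charge each one to the evaluations that unlocked its leaves by time $t$. There are more than $m/2$ of them. They belong to team $q$, have layer $j+1$ active, and were started in the interval
\[
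\big[\,t(q,\ell-1,j),\ t(q,\ell,j)\,\big).
\]
These intervals are disjoint for different $\ell$, and an evaluation has at most one active even layer. So no evaluation is charged twice. The expected number of prepared triples is therefore at most
\[
\frac{2\,\EE X}m\le8\lambda QT\le\frac{QrJ}{100}.
\]

Now consider a triple that is not prepared, and condition on the history up to the stopping time $t$. At least $m/2$ of its leaves are still locked. The workers that store a given component of the team store at most $2c^2$ components in total. So we can greedily choose at least $m/4c^2$ locked leaves whose owners are stored on disjoint sets of workers, each set of size at most $2c$.

All these leaves are parents of relay $(q,\ell,j+2)$. For the triple to be lucky, each of the chosen sets must have a ring during $(t,t+a]$. By \eqref{eq:params}, this has probability at most
\[
\big(1-e^{-2c\lambda a}\big)^{m/4c^2}\le\exp\big(-\sqrt m/4c^2\big)\le e^{-5}<\frac1{100}.
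\]
Hence the expected number of triples that are prepared or lucky is at most $QrJ/50$.

Suppose that an output gate is unlocked by time $T$. Then every $t(q,\ell,j)$ is at most $T$. For each $q$ and $\ell$, at most $T/a\le J/2$ of the increments $t(q,\ell,j+2)-t(q,\ell,j)$ with $j$ odd can be $a$ or more. So at least $QrJ/2$ triples are prepared or lucky. Markov's inequality completes the proof.
\end{proof}

It remains to show that an algorithm cannot find the vector of a locked gate.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Gamma$ be the number of gates. Choose $(u_w)$ as a uniformly random orthonormal family in $\real^{d-1}$. Consider a \emph{restricted run} of the algorithm up to time $T$. In this run, an evaluation $(i,x)$ is answered after deleting from $f_i$ every term $V_w$ that had a locked parent when the job started.

A restricted answer involves only the vectors of gates that are unlocked once it has been delivered. Moreover, the history determines which gates it unlocks. Condition on the algorithm's random bits, the delays, and the vectors unlocked so far. By induction over job completions, each locked $u_w$ is then uniform on the unit sphere of the orthogonal complement of the unlocked vectors. If $y$ is determined by this information and $\|y\|\le3/\omega$, concentration on the sphere gives
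\[
\Pr\big[\,|\langle u_w,y\rangle|\ge\rho/2\,\big]\le2\exp\big(-(d-1-\Gamma)\rho^2\omega^2/72\big).
\]

At most $nT$ jobs finish by time $T$, and each has size at most $T$. Just before each completion, apply the last bound to the points of all running jobs of size at most $T$. There are at most $nT$ such points. This covers every job that finishes, because no gate is unlocked between the start of a job and the next completion. Apply the bound also to the output, in each of the at most $nT+1$ intervals between completions in which it could be produced.

Take $d$ to be a large enough polynomial in $n,T,\Gamma$ and $1/\rho$. By a union bound, the following event has probability at least $0.99$. For every answered point with $\|y\|\le3/\omega$, we have $|z_w|<\rho/2$ for all gates $w$ that were locked when its job started. The same holds for the output and the gates that are locked when it is produced.

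On this event, every deleted term vanishes in a neighborhood of the point at which it was deleted. If $\|y\|\le3/\omega$, this is due to the factor $\psi$ of a locked parent. Otherwise it is due to $\eta$. So the restricted run coincides with the true run up to time $T$. By Lemma \ref{lem:output}, a correct output then requires an unlocked output gate.

Applying Lemma \ref{lem:schedule} to the restricted run, the probability of a correct output by time $T$ is at most $1/25+1/100=1/20$. By averaging, this bound holds for some fixed family $(u_w)$. Lemma \ref{lem:class} gives the smoothness and PL properties. In part 1 we have $1/\rho\le2^b$, which gives the bound on the dimension.
\end{proof}

Since the deleted terms vanish in a neighborhood, Theorem \ref{thm:lower} remains true if each answer includes all higher derivatives of $f_i$.

\section{Conclusion}

A straggling cluster can run gradient descent at high precision without waiting for its slowest worker at every step. For smooth components and polynomial precision, the slowdown is constant and no redundancy is needed. In general the optimal slowdown is given by \eqref{eq:phi}. When the middle term is the smallest, storing $c$ copies of the data gains only a factor $\sqrt c$.

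Several questions remain. Our bounds need not match when $\Phi(b)$ is below a constant multiple of $\log2c$. The lower bound concerns following GD, and not merely minimizing $f$. Its objective is PL but not convex, so convex problems may admit faster schemes. Finally, \reh{} stores gradients for a whole block, and we have neither optimized its constants nor tested it on a cluster.

\end{document}
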